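# Mean-Field Limits and Learning-Rate Transfer for Hard-Routed Mixture-of-Experts ResNets Trained with Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter (HP) transfer in Mixture-of-Experts (MoE) models is justified by formal mean-field calculations for gradient descent, while the models are trained by Adam through a discontinuous router. We prove a scaling limit for Adam with hard top-$K$ routing and loss-free load balancing. We consider residual MoE networks without attention or normalization, with zero initial routers and random initial biases, at fixed sparsity, batch size and number of steps. The width $N$, expert size $M$, expert count $E$ and, optionally, the depth $L$ diverge subject to $N+\log L=o(EM)$. If Adam's $\varepsilon$ is kept on the scale of the gradients, the limit does not depend on the relative growth rates, and optimal learning rates transfer. If $\varepsilon$ is negligible, we prove convergence, under a nondegeneracy condition, to a different limit. It retains central-limit noise and an Onsager term, and it depends on a new shape ratio $\chi=N/(EL\sqrt M)$. In a solvable one-step task the optimal learning rate varies with $\chi$ by an unbounded factor, among shapes that the existing theory treats as equivalent.

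## 1 Introduction

Large networks are too expensive to tune directly, so their HPs are extrapolated from small ones. The usual argument for doing so is that both networks approximate the same infinite-size training dynamics.

Jiang, Bordelon, Pehlevan and Hanin (2026) gave scaling rules for MoE models and supported them by dynamical mean-field theory (DMFT). Their calculation, for gradient flow, predicts that all joint scalings with

$$\alpha=\frac{N}{MEL}\to0$$

share one limit, which in particular does not depend on the FFN ratio $M/N$. Their experiments use Adam with negligible $\varepsilon$, and they list a rigorous treatment of Adam as an open problem. We address this problem for the residual model of their DMFT, over a fixed number of steps with a fixed batch size. Our contributions are as follows.

**A rigorous limit for Adam with hard routing.** Theorem 1 proves joint convergence in width, depth, expert size and expert count whenever $N+\log L=o(EM)$. The top-$K$ operation is not smoothed. If every normalized $\varepsilon$ stays positive, the theorem holds for all data and all learning rates. If some $\varepsilon$ vanishes, we require that the limit equations do not divide by zero. Proposition 2 verifies this for vanishing router $\varepsilon$, assuming a linear readout, generic high-dimensional data and small non-router learning rates.

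**Two terms that Adam keeps.** The router gradient of an untrained expert vanishes in the limit. We show that it is the sum of a Gaussian term of order $M^{-1/2}$ and a deterministic term of order $\alpha$, and we compute both. With negligible $\varepsilon$, Adam rescales this sum to order one. The limit is therefore indexed by the proportions between $M^{-1/2}$, $\alpha$ and the router's $\varepsilon$.

**When learning rates transfer.** Under the conditions of Theorem 1, optimal learning rates transfer between scalings with the same limiting depth, $\varepsilon$ and proportions (Theorem 3). None of the proportions is redundant (Theorem 4). In a one-step task with negligible $\varepsilon$, the optimal expert learning rate is proportional to $1/\Phi(-c\chi)$, where $\Phi$ is the normal distribution function. Thus the condition $\alpha\to0$ does not ensure transfer for Adam or SignGD, even across the FFN ratio.

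## 2 Related backgrounds

**Mixture of Experts.** Sparse gating was introduced at scale by Shazeer et al. (2017). We balance the load with the bias controller of Wang et al. (2024), in the proportional form used by Jiang et al.

**HP transfer.** The parameterization descends from $\mu$P (Yang and Hu, 2021) and CompleteP (Dey et al., 2025). Hayou (2025) proves learning-rate transfer across width for linear networks. Yang and Littwin (2023) and Everett et al. (2024) stress that Adam's $\varepsilon$ should scale with the gradients.

**DMFT.** The formal method is developed in Bordelon and Pehlevan (2022). For dense ResNets under gradient descent, Chizat (2025) and Chaintron, Chizat and Maass (2026a,b) prove joint limits with rates. We borrow from their last paper the description of initial weights by isonormal processes. For Adam, Yang and Littwin treat infinite width at fixed depth. Gibson and Reisinger (2026) treat infinite depth in attention-only networks and exploit, as we do, the boundedness of Adam's steps. These theorems do not cover a diverging number of hard-routed experts.

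**Closest work.** Vankadara et al. (2026) derive formal MoE limits for SGD and heuristic scalings for Adam, including the router $\varepsilon$ that our results justify. Chaintron et al. (2026b) state an informal MoE limit for gradient descent. They observe that router training feeds within-expert fluctuations back into the dynamics, so that $M$ must diverge. Under Adam with negligible $\varepsilon$, these fluctuations survive even when $M$ diverges. Amplification of a vanishing first gradient also appears in Hajjar, Chizat and Giraud (2021), through large initial learning rates. Our expansion uses the cavity method (Mézard, Parisi and Virasoro, 1987).

## 3 Scaling recipe

### 3.1 Model setup

For $y,y'\in\mathbb R^N$ put $\langle y,y'\rangle=y\cdot y'/N$ and $\|y\|^2=\langle y,y\rangle$. We write $\operatorname{av}$ for an average over indices. Each layer has experts $k\le E$, and each expert has neurons $j\le M$. Omitting the layer index on weights, a token $x\in\mathbb R^d$ is processed by

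$$h^0=Wx,\qquad h^{\ell+1}=h^\ell+\frac1{\kappa L}\operatorname{av}_{k,j}I_k\,\sigma(p_k)\phi(a_{kj})\,v_{kj},\qquad f=\langle w,\rho(h^L)\rangle .$$

Here $a_{kj}=\langle u_{kj},h^\ell\rangle$, $p_k=\langle r_k,h^\ell\rangle$, and $\sigma$ is the sigmoid. The gate $I_k\in\{0,1\}$ selects the $K=\kappa E$ largest scores $q_k=\sigma(p_k)+b_k$, with ties broken by index. The sparsity $\kappa\in(0,1)$ is fixed. The functions $\phi,\rho$ have bounded derivatives of orders one to three, as do GELU, tanh and the identity.

**Initialization.** We write

$$u=\sqrt N u^0+\tilde u,\qquad v=\sqrt Nv^0+\tilde v,$$

where $u^0,v^0$ have independent standard Gaussian entries. The increments $\tilde u,\tilde v$ and the routers $r$ start at zero. The initial biases are i.i.d. with a bounded density. The initial rows $\omega_i=(W_i,w_i)$ are i.i.d. centered Gaussian vectors, possibly tied. These sources of randomness are independent.

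**Training.** Fix batches $\mathcal B_0,\dots,\mathcal B_T$ of $B$ tokens each. The last batch is used for validation. Each token carries a $C^1$ loss of polynomial growth, with derivative $\Delta$ at $f$. Differentiating with the gates frozen, set

$$g^\ell=N\,\partial f/\partial h^\ell,\qquad z_{kj}=\langle v_{kj},g^{\ell+1}\rangle,\qquad A_k=\operatorname{av}_jz_{kj}\phi(a_{kj}).$$

The normalized gradients are

$$
\begin{gathered}
\nabla W=\operatorname{av}_x\Delta\, g^0x^\top,\qquad
\nabla w=\operatorname{av}_x\Delta\,\rho(h^L),\qquad
\nabla r=\operatorname{av}_x\Delta I\sigma'(p)A\,h^\ell,\\
\nabla u=\operatorname{av}_x\Delta I\sigma(p)\phi'(a)z\,h^\ell,\qquad
\nabla v=\operatorname{av}_x\Delta I\sigma(p)\phi(a)\,g^{\ell+1}.
\end{gathered}\tag{1}
$$

Each group has its own schedule $\eta_t\ge0$ and its own $\varepsilon\ge0$. A coordinate with gradients $G_0,\dots,G_t$ moves by $-\eta_t\Psi_t$, where

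$$\Psi_t(G;\varepsilon)=\frac{\sum_{s\le t}\beta_1^{t-s}G_s\big/\sum_{s\le t}\beta_1^{t-s}}{\big(\sum_{s\le t}\beta_2^{t-s}G_s^2\big/\sum_{s\le t}\beta_2^{t-s}\big)^{1/2}+\varepsilon},\qquad \frac00:=0 .$$

We allow $(\beta_1,\beta_2)\in[0,1)\times(0,1)$, which is Adam, and $\beta_1=\beta_2=0$, which is SignGD when $\varepsilon=0$. The map $\Psi_t$ is bounded, is unchanged when $(G,\varepsilon)$ is multiplied by a positive number, and is continuous wherever its denominator is nonzero. The biases follow

$$b_k\leftarrow b_k-\eta^b_t(\operatorname{av}_xI_k-\kappa).$$

An expert is *used* at a step if some token of the batch selects it. Otherwise it is *idle*.

### 3.2 Joint scaling

We let $N,M,E\to\infty$, with $L$ either fixed or diverging, and assume

$$\frac{N+\log L}{EM}\to0.\tag{2}$$

This holds if $M/N$ is bounded below and $L$ is at most exponential in $N$. It implies $\alpha\to0$. Learning rates and $\varepsilon$'s may depend on the size, provided they have finite limits. With $\varepsilon_r$ the router's $\varepsilon$, we also assume that

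$$\lambda=(\lambda_1,\lambda_2,\lambda_3)=\lim\frac{(M^{-1/2},\ \alpha,\ \varepsilon_r)}{M^{-1/2}+\alpha+\varepsilon_r}\tag{3}$$

exists, as it always does along a subsequence. If $\lim\varepsilon_r>0$, then $\lambda=(0,0,1)$. If $\lambda_3=0$, then $\lambda$ is determined by

$$\chi=\frac{\lambda_2}{\lambda_1}=\lim\frac{N}{EL\sqrt M}\in[0,\infty].$$

### 3.3 Parameterization

In terms of the usual weight matrices, the normalization above reads as follows. The first two columns agree with the rules of Jiang et al.

| Group | Init std | Learning rate | Raw Adam epsilon |
|---|---|---|---|
| Router, $r/N$ | $0$ | $\eta/N$ | $\varepsilon_r/(KL)$ |
| Up projection, $u/N$ | $N^{-1/2}$ | $\eta/N$ | $\varepsilon/(KLM)$ |
| Down projection, $v/M$ | $\sqrt N/M$ | $\eta/M$ | $\varepsilon/(KLN)$ |

## 4 Dynamical mean field theory

The limit has three levels.

1. **Residual stream.** Vectors become elements of $\mathcal H$, the space of square-integrable functions of one initial row $\omega=(W_0,w_0)$. Its inner product is $\langle\cdot,\cdot\rangle$.

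2. **Neurons within an expert**, with expectation $\{\cdot\}$. A neuron carries independent isonormal processes $U,V$ on $\mathcal H$, that is, centered Gaussian processes with covariance $\langle\cdot,\cdot\rangle$. We set
$$a=U(h)+\langle\tilde u,h\rangle,\qquad z=V(g)+\langle\tilde v,g\rangle,\qquad A=\{z\phi(a)\}.$$
For square-integrable $c$, define $\{cV\}\in\mathcal H$ by $\langle\{cV\},y\rangle=\{cV(y)\}$, and put $\{cv\}=\{cV\}+\{c\tilde v\}$. Define $\{cu\}$ likewise.

3. **Experts**, with expectation $[\cdot]$. An expert carries its initial bias and a centered Gaussian process $\Xi$ with
$$[\Xi(g,h)\Xi(g',h')]=\langle g,g'\rangle\,\{\phi(U(h))\phi(U(h'))\}.$$
The bias, $\Xi$, $U$ and $V$ are independent. The gate is $I=\mathbf 1_{q>q_*}$, with $q_*$ chosen so that $[I]=\kappa$.

Let $\nu$ be uniform on $\{0,1/L,\dots,1-1/L\}$ if $L$ is fixed, and uniform on $[0,1)$ if $L\to\infty$. For each step and token,

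$$
\begin{aligned}
h(\tau)&=Wx+\int_{\tau'<\tau}F\,d\nu, & F&=\kappa^{-1}\big[I\sigma(p)\{\phi(a)v\}\big],\\
g(\tau)&=w\rho'(h^{\rm out})+\int_{\tau'>\tau}F^\dagger\,d\nu, & F^\dagger&=\kappa^{-1}\big[I\big(\sigma(p)\{\phi'(a)z\,u\}+\sigma'(p)A\,r\big)\big].
\end{aligned}\tag{4}
$$

Integrating over all depths gives $h^{\rm out}$ and $g^{\rm in}$, which replace $h^L$ and $g^0$. The weights and biases are updated as in Section 3.1, with one exception.

**The first router gradient.** At an expert's first use, $A=\{V(g)\phi(U(h))\}=0$. Define instead

$$A^\circ=\lambda_1\,\Xi(g,h)+\lambda_2\,\frac{QR}{2\kappa},\tag{5}$$

where

$$Q=\{\phi(U(h))^2\},\qquad R(\tau)=\langle w,\rho''(h^{\rm out})\rangle+\kappa^{-1}\int_{\tau'>\tau}\big[I\sigma(p)\{z\phi''(a)\}\big]d\nu .$$

As long as the expert has been used at exactly one step, its router update is computed with $A^\circ$ in place of $A$ and $\lambda_3$ in place of $\varepsilon_r$. From its second use on, the ordinary rule applies to its whole gradient history.

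The term $QR$ has a simple meaning. An untrained expert injects isotropic noise into the residual stream, and $R$ is the normalized Laplacian of the rest of the network. Their product measures the effect of that noise on the output.

We call the limit **regular** if, almost surely, a denominator of $\Psi_t$ with $t<T$ vanishes only for an expert that is idle at every step entering that denominator. This is automatic when every limiting $\varepsilon$ is positive.

**Theorem 1 (joint limit).** *In the setting of Section 3, the limit equations have a unique solution. If it is regular, then for all $t\le T$ and $x\in\mathcal B_t$ the output $f_t(x)$ converges in probability to the deterministic value $\langle w_t,\rho(h_t^{\rm out}(x))\rangle$. Moreover, the network can be coupled to samples from the limit so that the following tend to zero in probability:*

- *the errors in $h^\ell$ and $g^\ell$, uniformly in $\ell$;*
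- *the fraction of mismatched routing decisions;*
- *the mean-square error of the weight increments in each group.*

Regularity with a vanishing router $\varepsilon$ can be checked at any depth, batch size and horizon in the following case.

**Proposition 2.** *Let $\rho$ be the identity, $\omega$ standard Gaussian, $\phi$ nonconstant, $\beta_2>0$, $d\ge TB+2$ and $\lambda\ne(0,1,0)$. Fix losses with nonzero derivative at $0$, and let the limiting non-router $\varepsilon$'s be positive. Fix the router and bias schedules, and let the other schedules be $\eta$ times fixed positive ones. Then for Lebesgue-almost every choice of tokens, the limit is regular for all sufficiently small $\eta>0$.*

## 5 Transfer results and findings

### 5.1 Matching the limit gives transfer

Let $\mathcal L_n(\eta)$ be the expected validation loss of the $n$-th network in a scaling sequence, where $\eta$ collects the schedules. Let $\mathcal L(\eta)$ be the loss of the limit.

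**Theorem 3 (transfer).** *Let $\mathcal K$ be a compact set of schedules at which the limit is regular. Then $\mathcal L$ is continuous on $\mathcal K$, and $\mathcal L_n\to\mathcal L$ uniformly there. If a second scaling sequence, with losses $\mathcal L_n'$, has the same limiting depth, $\varepsilon$'s and $\lambda$, then for $\eta_n\in\mathcal K$,*

$$\mathcal L_n(\eta_n)-\inf_{\mathcal K}\mathcal L_n\to0\quad\Longrightarrow\quad\mathcal L'_n(\eta_n)-\inf_{\mathcal K}\mathcal L'_n\to0 .$$

The second sequence may be arbitrarily larger than the first.

**Scaling Rule.** Use the table of Section 3.3 with fixed positive $\varepsilon$'s. Then Theorem 3 applies to every compact $\mathcal K$ and all scalings satisfying (2) with the same limiting depth.

### 5.2 With negligible $\varepsilon$, shape matters

Take $d=B=T=1$ and $\kappa\le1/2$. Use the token $x=1$ for both training and validation, tied embeddings $W_0=w_0=Z\sim\mathcal N(0,1)$, and $\phi=\rho=\tanh$. The loss is $(f-y)^2$, where $\mathbb E[Z\tanh Z]<y<\mathbb E|Z|$.

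Train the down projections at rate $\eta$, the routers at a fixed rate $\eta^r>0$ and the biases at rate $\eta^b$, and freeze the other groups. Let the non-router $\varepsilon$'s vanish. Draw the initial biases uniformly from $[0,b_*]$, where

$$b_*+\eta^b<\sigma(\eta^r\,\mathbb E|Z|)-\tfrac12 .\tag{6}$$

**Theorem 4 (sharpness).** *In this task the limit is regular for every $\lambda$ and every limiting depth.*

*(a) Distinct values of $\lambda$ give distinct limiting laws of the trained router logit $\langle r,Wx\rangle$.*

*(b) If $\lambda_3=0$, then*
$$\mathcal L(\eta)=\Lambda\big(\eta\,\Phi(-c\chi)\big),$$
*where $c>0$ and $\Lambda$ do not depend on $\chi$. The minimizers of $\Lambda$ form a nonempty compact subset of $(0,\infty)$, which is a single point at depth $1$ or $\infty$.*

The optimal learning rates are therefore proportional to $1/\Phi(-c\chi)$. For $\chi=\infty$, no fixed learning rate lowers the limiting loss. Every $\chi$ is attained under (2). For example, if $E\asymp L\asymp N^{1/4}$ and $M=\alpha_{\rm ffn}N$, all four dimensions diverge and $\alpha\to0$, yet $\chi$ is proportional to $\alpha_{\rm ffn}^{-1/2}$. Appendix F also gives a two-step version with untied embeddings.

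## 6 Conclusions and future directions

In this model, Adam with a properly scaled $\varepsilon$ has the universality that Jiang et al. derived for gradient flow. With negligible $\varepsilon$, the ratio $\chi$ must also be matched. It need not be small when $\alpha$ is: their base shape has $\alpha=1/32$ and $N/(EL\sqrt M)\approx0.71$. Our results have the following limitations.

1. They give no rates, and they keep $T$ and $B$ fixed. The new terms act through the first router steps, which warm-up makes small, so they do not contradict the transfer observed in experiments.
2. The model omits attention and normalization. Its initial biases are random, as in the DMFT of Jiang et al., whereas their experiments use zero biases.
3. Condition (2) is stronger than $\alpha\to0$. For vanishing $\varepsilon$, we have not shown that regularity is generic at large learning rates.

## A Well-posedness of the limit

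Throughout the appendices, $C$ is independent of $N,M,E,L$. Since $\Psi_t$ is bounded, every coordinate of every weight increment is bounded by $C$, both in the network and in the limit.

Suppose the limit is defined before step $t$, and fix a depth. Given $\Xi$ and an expert's gate history in $\{0,1\}^{tB}$, its router and its bias increment are determined without reference to its initial bias. Summing over histories shows that, for every input $h\in\mathcal H$,

$$\text{the score }q(h)\text{ has a density bounded by }2^{tB}\sup(\text{bias density}).\tag{7}$$

Hence the gate is well defined almost surely. Replacing $h$ by $h'$ moves all scores, and so their lower $(1-\kappa)$-quantile, by at most $C\|h-h'\|$. By (7), $[|I-I'|]\le C\|h-h'\|$.

Since $\|\{cV\}\|^2\le\{c^2\}$, each expert output $\{\phi(a)v\}$ is $C$-Lipschitz in $h$ and has norm at most $C(1+\|h\|)$. Thus $F$ is locally Lipschitz with linear growth, uniformly in depth, and the forward equation in (4) has a unique bounded solution. The backward equation is linear with bounded coefficients. This defines step $t$ and its updates.

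We take jointly measurable versions in $(\tau,\omega)$, so that (4) holds pointwise in $\omega$.

## B Forward and backward passes

**Notation.** We write $X\simeq Y$ if $X-Y\to0$ in probability when the free indices $\ell,k,j,i$ are drawn uniformly. For an array in one layer, put $|c|_2=(\operatorname{av}_{k,j}c_{kj}^2)^{1/2}$. We write $c\approx c'$ if $|c-c'|_2\simeq0$, and $y\approx y'$ for vectors if $\|y-y'\|\simeq0$.

### B.1 Stability

An $m\times n$ standard Gaussian matrix has norm greater than $\sqrt m+\sqrt n+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). Apply this with $s=2\sqrt{E+\log L}$ to the weights $u^0$, and to the weights $v^0$, of every set $S$ of experts in every layer.

Let $\Omega$ be the event that all these bounds hold and that $\|W_0x\|$, $\|w_0\|$ and $\operatorname{av}_{\ell,k,j}\|u^0\|^8$ are at most $C$. A union bound and the law of large numbers give $\mathbb P(\Omega)\to1$. Put $\vartheta=(\sqrt N+s)/\sqrt{EM}\to0$. On $\Omega$, at every step and for all $S,y,c$,

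$$|\mathbf 1_S\langle u,y\rangle|_2\le C\big(\sqrt{|S|/E}+\vartheta\big)\|y\|,\qquad\|\operatorname{av}\mathbf 1_Sc\,u\|\le C\big(\sqrt{|S|/E}+\vartheta\big)|\mathbf 1_Sc|_2 ,\tag{8}$$

and the same holds for $v$.

Let $\mathsf F^I(y)=\kappa^{-1}\operatorname{av}I\sigma(\langle r,y\rangle)\phi(\langle u,y\rangle)v$ be a block with arbitrary gates $I$. By (8), $\|\mathsf F^I(y)\|\le C(1+\|y\|)$. Applying both parts of (8) to $S=\{I\ne I'\}$, and then to the set of all experts, gives

$$\|\mathsf F^I(y)-\mathsf F^{I'}(y')\|\le C(1+\|y\|)\big(\|y-y'\|+\operatorname{av}|I-I'|+\vartheta^2\big).\tag{9}$$

The cost of changed gates is linear in their fraction, which is what allows $L\to\infty$. On $\Omega$, the vectors $h^\ell$, the frozen-gate Jacobians $J^\ell$ of the blocks, and the vectors $g^\ell$ all have norm at most $C$.

### B.2 Coupling

If $L\to\infty$, draw $\tau_\ell$ independently and uniformly from $[\ell/L,(\ell+1)/L)$. Otherwise put $\tau_\ell=\ell/L$. For uniform $\ell$, the law of $\tau_\ell$ is exactly $\nu$.

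For $y\in\mathcal H$ let $\bar y=(y(\omega_i))_{i\le N}$. Denote the samples of $h(\tau_\ell)$, $g(\tau_\ell)$ and $F(\tau_\ell)$ by $\bar h^\ell$, $\bar g^{\ell+1}$ and $\bar F^\ell$. Denote those of $h^{\rm out}$ and $g^{\rm in}$ by $\bar h^L$ and $\bar g^0$.

In layer $\ell$, let $H$ be the finite list of all $h_t(\tau_\ell,x)$. Let $\Gamma_h$ be its Gram matrix and $\hat\Gamma_h\simeq\Gamma_h$ that of $\bar H$. Write $\bar H=\sqrt N\,O_h\hat\Gamma_h^{1/2}$, where $O_h$ has orthonormal columns, and decompose

$$u^0=O_h\mathsf u+u^\perp,\qquad\text{so that}\qquad\sqrt N\langle u^0,\bar H\rangle=\hat\Gamma_h^{1/2}\mathsf u .$$

Do the same for $v^0$ and the list $G$ of all $g_t(\tau_\ell,x)$. The vectors $\mathsf u_{kj},\mathsf v_{kj}$ are standard Gaussians of fixed dimension, independent of $\omega$ and $\tau$. Set

$$\xi_k(t,x)=M^{-1/2}\sum_j(\Gamma_g^{1/2}\mathsf v_{kj})_{t,x}\;\phi\big((\Gamma_h^{1/2}\mathsf u_{kj})_{t,x}\big).$$

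By the central limit theorem we can couple $\xi_k$, independently for each expert, with a Gaussian vector $\Xi_k\simeq\xi_k$ that has the covariance of Section 4.

Next draw fresh standard Gaussian pairs $(\mathsf u'_{kj},\mathsf v'_{kj})_{j\le M}$. The empirical laws of the old and new pairs converge to the same limit in mean-square Wasserstein distance. After renumbering the neurons within each finite expert, we therefore have $\mathsf u\approx\mathsf u'$ and $\mathsf v\approx\mathsf v'$. Put $U_{kj}(H)=\Gamma_h^{1/2}\mathsf u'_{kj}$ and $V_{kj}(G)=\Gamma_g^{1/2}\mathsf v'_{kj}$.

Call the initial bias, $\Xi_k$ and $(U_{kj},V_{kj})_j$ the *labels* of expert $k$. Given $\tau$, the labels have exactly the limiting law, are independent across experts, and are independent of $\omega$. Conditionally on everything used in this construction, the $u^\perp,v^\perp$ remain independent standard Gaussians on their subspaces.

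A bar denotes a limit variable evaluated at the labels. At uniform indices, its law does not depend on the size. Uniform integrability then gives two facts that we use repeatedly. First, $c\approx\bar c$ is preserved under multiplication by bounded factors $c'\simeq\bar c'$. Second, each relation $\approx$ below also holds after averaging the squared error over layers.

Say that **the weights converge at step $t$** if every coordinate of every increment at that step, including the bias increments, is $\simeq$ its barred version.

**Lemma B.1.** *Suppose the weights converge at step $t$. Then*
$$\langle u,\bar h^\ell\rangle\approx\bar a,\qquad\langle v,\bar g^{\ell+1}\rangle\approx\bar z,\qquad\langle r,\bar h^\ell\rangle\approx\bar p .$$
*For every square-integrable function $c$ of the depth and of one neuron's and its expert's labels, $\operatorname{av}\bar c\,v\approx\overline{[\{cv\}]}$. The same holds with $u$ or $r$ in place of $v$.*

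*Proof.* The bounded increments can be replaced by their barred versions, by Cauchy–Schwarz. Their contributions then converge by the law of large numbers, over $i$ in the first claim and over $k$ in the second. For the initial weights, the first claim is $\hat\Gamma^{1/2}_h\mathsf u\approx\Gamma^{1/2}_h\mathsf u'$ and its analogue for $v$.

For the second claim, $\sqrt N\operatorname{av}\bar c\,v^\perp$ has expected squared norm at most $CN/(EM)\to0$. The element $[\{cV\}]$ lies in the span of $G$, so it equals $G\mu$ for some $\mu=\mu(\tau)$. Since $\bar c$ depends on $\mathsf v'$ only through $\Gamma_g^{1/2}\mathsf v'$,

$$\operatorname{av}\bar c\,\mathsf v\simeq\mathbb E[\bar c\,\mathsf v'\mid\tau]=\Gamma_g^{1/2}\mu\simeq\hat\Gamma_g^{1/2}\mu .$$

Applying the isometry $\sqrt NO_g$ gives $\bar G\mu$. ∎

### B.3 Convergence of one pass

**Lemma B.2.** *Suppose the weights converge at step $t$, and let $x\in\mathcal B_t$. Then $\max_\ell(\|h^\ell-\bar h^\ell\|+\|g^\ell-\bar g^\ell\|)\simeq0$, and*
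$$I\simeq\bar I,\qquad p\approx\bar p,\qquad a\approx\bar a,\qquad z\approx\bar z,\qquad A\simeq\bar A .$$
*This remains true if any random vector of norm $o_P(1)$ is added to the stream after one layer.*

*Proof.* Work on $\Omega$. The top-$K$ set and the set $\{q_k>q_*\}$ are nested. Hence

$$\operatorname{av}|I-\bar I|\le2\operatorname{av}|\mathbf 1_{q>q_*}-\bar I|+|\kappa-\operatorname{av}\bar I| .$$

By Lemma B.1, $|q_k-\bar q_k|\le C\|h^\ell-\bar h^\ell\|+\iota_k$ with $\iota_k\simeq0$. Given $\tau$, the $\bar q_k$ are i.i.d. and satisfy (7). The Glivenko–Cantelli theorem therefore gives

$$\operatorname{av}|I-\bar I|\le C\|h^\ell-\bar h^\ell\|+o_\ell,\qquad0\le o_\ell\le1,\quad o_\ell\simeq0 .\tag{10}$$

Lemma B.1 and (8) give $\mathsf F^{\bar I}(\bar h^\ell)\approx\bar F^\ell$. Together with (9) and (10), this yields

$$\|\mathsf F^I(h^\ell)-\bar F^\ell\|\le C\|h^\ell-\bar h^\ell\|+o'_\ell,\qquad\operatorname{av}_\ell o'_\ell\simeq0 .$$

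Also $\bar h^\ell=\overline{Wx}+L^{-1}\sum_{m<\ell}\bar F^m$, exactly if $L$ is fixed and with a uniform error $O_P(L^{-1/2})$ otherwise. Indeed, given $\omega$, the summands are independent unbiased estimates of the integrals over their cells, so Doob's inequality applies. Cauchy–Schwarz bounds the last partial cell. Gronwall's inequality now proves the claim for $h$, and the claims for $I,p,a$ follow.

The backward pass is $g^\ell=g^{\ell+1}+L^{-1}(J^\ell)^\top g^{\ell+1}$ with $\|J^\ell\|\le C$, and its terminal value $w\rho'(h^L)$ converges. Lemma B.1 shows that $(J^\ell)^\top\bar g^{\ell+1}\approx\overline{F^\dagger(\tau_\ell)}$. For the router term here, we use that $r$ is bounded and that

$$\operatorname{av}_k\big|\operatorname{av}_j\langle v,\bar g^{\ell+1}\rangle\phi(a)-\bar A_k\big|\simeq0,$$

by Cauchy–Schwarz and the law of large numbers over $j$. The same Gronwall argument proves the claims for $g,z,A$.

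An added vector contributes only one more $o_P(1)$ term to the forward Gronwall inequality. ∎

## C The router gradient of an untrained expert

**Lemma C.1.** *Suppose the weights converge at step $t$, and let $x\in\mathcal B_t$. Draw $(\ell,k)$ uniformly. Let $\mathcal E$ be the event that this expert is idle before step $t$ and is selected by $x$ at step $t$. On $\mathcal E$,*

$$A_k=M^{-1/2}\big(\Xi_k(t,x)+o_P(1)\big)+\alpha\Big(\frac{QR}{2\kappa}+o_P(1)\Big),$$

*where $Q,R$ are evaluated at $(t,x,\tau_\ell)$.*

*Proof.* The *cavity network* is trained from the same initialization, except that the weights $v^0_{kj}$ of this expert are zero. Its variables carry a subscript $\circ$. An idle expert affects no output and receives no gradient. So $\mathcal E$ is the same event for both networks, and on $\mathcal E$ all their other weights agree at step $t$.

Keep the original numbering of the neurons in this expert. Let $\mathcal G$ be generated by $(\ell,k)$, the depths $\tau$, all initial data except these $v^0_{kj}$, and the coupling variables of the other layers. Put

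$$\hat Q=\operatorname{av}_j\phi(a_{\circ,kj})^2,\qquad\zeta=(M\hat Q)^{-1/2}\sum_j\phi(a_{\circ,kj})\,v^0_{kj}.$$

Then $\zeta$ is standard Gaussian in $\mathbb R^N$ and independent of $\mathcal G$. If $\hat Q=0$, take any such vector.

On $\mathcal E$ we have $\hat Q\simeq Q\le C$. The expert has mixing weight $\sigma(0)=1/2$ and output $(N\hat Q/M)^{1/2}\zeta$. Thus

$$h^{\ell+1}=h_\circ^{\ell+1}+\delta\zeta,\qquad\delta=\frac{(N\hat Q/M)^{1/2}}{2\kappa LE},\qquad A_k=(N\hat Q/M)^{1/2}\langle\zeta,g^{\ell+1}\rangle .\tag{11}$$

We restrict to the $\mathcal G$-measurable part of $\mathcal E$ on which $\hat Q\le C$ and the cavity network satisfies $\Omega$. This discards probability $o(1)$. There $\delta\le C\delta_0$, where $\delta_0^2=\alpha/(LE)$.

Define tangent vectors by $\zeta^{\ell+1}=\zeta$ and $\zeta^{m+1}=\zeta^m+L^{-1}J_\circ^m\zeta^m$. In layer $m$ put $\dot a=\langle u,\zeta^m\rangle$ and $\dot p=\langle r,\zeta^m\rangle$. In this proof, norms also average over layers:

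$$|c|_s^s=L^{-1}\sum_{m>\ell}\operatorname{av}|c|^s .$$

Given $\mathcal G$, the variables $\dot a$, $\dot p$ and $\zeta^L_i$ are centered Gaussians. Their standard deviations are at most $C(1+\|u^0\|)$, $CN^{-1/2}$ and $C$, respectively. Also $|\dot p|\le C\|\zeta\|$. Hence

$$|\dot a|_8+\max|\dot p|+\operatorname{av}_i(\zeta_i^L)^8=O_P(1),\qquad|\dot p|_4+|\dot p\,\phi(a_\circ)|_2=O_P(N^{-1/2}).\tag{12}$$

**Step 1: linearization.** Propagate $h_\circ^{\ell+1}+\delta\zeta$ using the cavity gates, and write the result at layer $m$ as $h^m_\circ+\delta\zeta^m+e^m$. The Taylor remainder of $\sigma(p)\phi(a)$ in the direction $\delta(\dot p,\dot a)$ is at most

$$C\delta^2\big(\dot a^2+\dot p^2+\dot p^2|\phi(a_\circ)|\big).$$

By (8), (9), (12) and Gronwall's inequality,

$$\max_m\|e^m\|=O_P(\delta^2).\tag{13}$$

**Step 2: no later gate changes.** For an expert $k'$ in a layer $m>\ell$, let $\mu_{m,k'}$ be the distance from its cavity score to the $K$-th largest of the other cavity scores in that layer. We claim that

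$$\mathbb P(\mu_{m,k'}\le y)\le Cy\qquad\text{for all }y>0.\tag{14}$$

Fix all initial data except the bias of $k'$. For each history in $\{0,1\}^{tB}$, train the cavity network with the gates of $k'$ forced to follow that history, filling the remaining places with the best other experts. In a forced run, the initial bias of $k'$ affects only its own score, and does so additively. The actual cavity run is one of these $2^{tB}$ runs. So $\mu_{m,k'}\le y$ confines that bias to $2^{tB}$ fixed intervals of length $2y$, which proves (14).

Suppose the true and cavity gates first differ in layer $m$. The true input to that layer is then the vector of Step 1. Two experts exchange order across the cutoff, so one of them has margin at most twice its change in score. On the event $\max_m\|e^m\|\le C'\delta^2$, that expert satisfies

$$\mu_{m,k'}\le\delta|\dot p_{k'}|+CC'\delta^2 .$$

The margins are $\mathcal G$-measurable. Given $\mathcal G$, the variable $|\dot p_{k'}|$ is stochastically dominated by $CN^{-1/2}$ times the modulus of a standard Gaussian. By (14) and a union bound, the probability of such a change is at most

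$$C\,LE\,\big(\delta_0N^{-1/2}+C'\delta_0^2\big)=C\big(M^{-1/2}+C'\alpha\big)\to0 .$$

Now let $C'\to\infty$ and use (13). With probability $1-o(1)$, all later gates agree and $h^m=h_\circ^m+\delta\zeta^m+e^m$ for every $m>\ell$.

**Step 3: the tangent vector stays close to $\zeta$.** In the later layers put $\gamma=\sqrt N\langle u^\perp,\zeta\rangle$. Then

$$\langle u,\zeta\rangle-\gamma=N^{-1/2}\,\mathsf u\cdot O_h^\top\zeta+\langle\tilde u,\zeta\rangle,$$

which is $O_P(N^{-1/2})$ in $|\cdot|_2$. Given $\zeta$, $\omega$, $\tau$, and the labels and weights $v^0$ of the later layers, the $\gamma$'s are independent centered Gaussians. Their variances are at most $\|\zeta\|^2$ and are $\simeq1$.

Consider

$$J_\circ^m\zeta=\kappa^{-1}\operatorname{av}I_\circ\big(\sigma(p_\circ)\phi'(a_\circ)\langle u,\zeta\rangle+\sigma'(p_\circ)\phi(a_\circ)\langle r,\zeta\rangle\big)v .$$

The second term is negligible by (8), since $\langle r,\zeta\rangle$ has variance at most $C/N$ given $\mathcal G$. By (11), Lemma B.2 applies to the cavity pass after layer $\ell$. In the first term we may therefore replace $\langle u,\zeta\rangle$ by $\gamma$, and the bounded quantities $I_\circ\sigma\phi'$ and $\tilde v$ by their barred versions.

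What remains is an average of $EM$ conditionally independent centered vectors. Its expected squared norm is at most $CN/(EM)$. Thus $L^{-1}\sum_{m>\ell}\|J_\circ^m\zeta\|\simeq0$, and Gronwall's inequality gives $\max_m\|\zeta^m-\zeta\|\simeq0$. By (8) and interpolation with the eighth moments in (12),

$$|\dot a-\gamma|_4\simeq0,\qquad\operatorname{av}_i(\zeta_i^L-\zeta_i)^4\simeq0 .\tag{15}$$

**Step 4: the Onsager term.** Let $D$ denote a true value minus its cavity value. The pairing $\langle g_\circ^m,\zeta^m\rangle$ is constant in $m$, while

$$\langle g^m,\zeta^m\rangle-\langle g^{m+1},\zeta^{m+1}\rangle=L^{-1}\langle g^{m+1},(DJ^m)\zeta^m\rangle .$$

Summing over $m$ and using Step 2,

$$\langle Dg^{\ell+1},\zeta\rangle=\langle w\,D\rho'(h^L),\zeta^L\rangle+\frac1{\kappa L}\sum_{m>\ell}\operatorname{av}Iz\,\big(D(\sigma\phi')\,\dot a+D(\sigma'\phi)\,\dot p\big).\tag{16}$$

By (8), (12) and (13), we have $Da=\delta\dot a+\langle u,e\rangle$ with $|\langle u,e\rangle|_2=O_P(\delta^2)$. Likewise $|Dp|_4=o_P(\delta)$ and $\max|Dp|=O_P(\delta)$. Since $\phi'$ is bounded and Lipschitz,

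$$|D(\sigma\phi')-\delta\,\sigma(p_\circ)\phi''(a_\circ)\dot a|\le C\big(|Dp|+\delta^2\dot a^2+|\langle u,e\rangle|^{3/4}\big).$$

By Hölder's inequality, this error contributes to (16) at most

$$C|z|_2\big(|Dp|_4|\dot a|_4+\delta^2|\dot a|_6^3+|\langle u,e\rangle|_2^{3/4}|\dot a|_8\big)=o_P(\delta).$$

Similarly $|D(\sigma'\phi)|\le C(|Dp||\phi(a_\circ)|+|Da|)$, so the term containing $\dot p$ contributes at most

$$C|z|_2\big(\max|Dp|\,|\dot p\,\phi(a_\circ)|_2+\delta|\dot a|_4|\dot p|_4+|\langle u,e\rangle|_2\max|\dot p|\big)=o_P(\delta).$$

The readout term is expanded in the same way, with $w_i,\zeta_i^L,e_i^L$ in place of $z,\dot a,\langle u,e\rangle$. By (15) and Lemma B.2, the right side of (16) equals

$$\delta\Big(\operatorname{av}_i\bar w_i\rho''(\bar h_i^L)\zeta_i^2+\frac1{\kappa L}\sum_{m>\ell}\operatorname{av}\bar I\sigma(\bar p)\,\bar z\,\phi''(\bar a)\,\gamma^2+o_P(1)\Big).$$

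Conditional independence lets us replace $\zeta_i^2$ and $\gamma^2$ by $1$. The law of large numbers then gives $\langle Dg^{\ell+1},\zeta\rangle=\delta(R+o_P(1))$. By (11), this contributes $\alpha\big(QR/(2\kappa)+o_P(1)\big)$ to $A_k$.

**Step 5: the Gaussian term.** The remaining part of $\sqrt MA_k$ is

$$\sqrt{N\hat Q}\,\langle\zeta,g_\circ^{\ell+1}\rangle\simeq\sqrt{N\hat Q}\,\langle\zeta,\bar g^{\ell+1}\rangle=M^{-1/2}\sum_j\phi(a_{\circ,kj})(\hat\Gamma_g^{1/2}\mathsf v_{kj})_{t,x}\simeq\xi_k(t,x).$$

Each of the two differences is a centered Gaussian given $\mathcal G$. The first has variance $\hat Q\|g^{\ell+1}_\circ-\bar g^{\ell+1}\|^2\simeq0$. The second has vanishing variance because $\hat\Gamma_g\simeq\Gamma_g$ and, by (8) and Lemma B.2,

$$\operatorname{av}_j\big(a_{\circ,kj}-(\Gamma_h^{1/2}\mathsf u_{kj})_{t,x}\big)^2\simeq0 .$$

Finally, $\xi_k\simeq\Xi_k$. ∎

## D Proofs of Theorems 1 and 3

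**Theorem 1.** Appendix A gives existence and uniqueness. We show by induction that the weights converge at every step. At step $0$ all increments vanish.

Assume convergence up to step $t<T$. By Lemma B.2, the gates and all coordinates of the gradients (1) converge at these steps. In particular, a uniformly drawn expert has the same gate history as its limit with probability $1-o(1)$, so the bias updates converge. For the other updates there are three cases.

1. *The expert is idle at every step entering the denominator.* Both updates are zero.

2. *The coordinate belongs to the router of an expert used at exactly one step, and case 1 does not apply.* Divide its gradients and $\varepsilon_r$ by $M^{-1/2}+\alpha+\varepsilon_r$, which leaves $\Psi_t$ unchanged. By Lemma C.1 and (3), the rescaled arguments converge to the gradient built from $A^\circ$ and to $\lambda_3$.

3. *All other coordinates.* The unscaled arguments of $\Psi_t$ converge to those of the limit.

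In cases 2 and 3, regularity makes $\Psi_t$ almost surely continuous at the limiting arguments, whose law does not depend on the size. The continuous mapping theorem gives convergence at step $t+1$.

The increments are bounded, so they also converge in mean square. Lemma B.2 gives the remaining claims. ∎

**Theorem 3.** Let $X_\ell$ be $C$ times $1$ plus the sum of the squared operator norms of the matrices $u^0/\sqrt{EM}$ and $v^0/\sqrt{EM}$ of layer $\ell$. The $X_\ell$ are independent and have bounded moments of all orders. Without restricting to $\Omega$, and uniformly on $\mathcal K$,

$$|f|\le C(1+\|w_0\|)(1+\|W_0x\|)\prod_\ell(1+X_\ell/L).$$

Since $\mathbb E(1+X_\ell/L)^s\le1+C_s/L$ for each positive integer $s$, the losses are uniformly integrable.

Theorem 1 allows size-dependent schedules. Hence $\mathcal L_n(\eta_n)\to\mathcal L(\eta)$ whenever $\eta_n\to\eta$ in $\mathcal K$, along any subsequence of sizes. On a compact set, this implies that $\mathcal L$ is continuous and that the convergence is uniform. Both $\mathcal L_n$ and $\mathcal L_n'$ converge uniformly to $\mathcal L$, which proves the last claim. ∎

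## E Proof of Proposition 2

We may assume that the training tokens are linearly independent. Induction in (4) shows that $h_t(\tau,x)-W_0x$ depends on $\omega$ only through $w_0$ and the projections of $W_0$ on earlier tokens. Every nontrivial linear combination of the $h_t(\tau,x)$ with $x\in\mathcal B_t$ is therefore almost surely nonzero.

By (1), it suffices to prove three things:

- $\Delta\ne0$;
- $A^\circ\ne0$ at the first use, if $\lambda_3=0$;
- $A\ne0$ at the second use.

Later denominators then stay positive, because $\beta_2>0$.

All non-router increments of weights are $O(\eta)$. If $\tilde u=\tilde v=0$, then $F=F^\dagger=0$, because $V$ is centered and independent of $U$. Hence, uniformly in depth,

$$h=W_0x+O(\eta),\qquad g=w_0+O(\eta),\qquad f=O(\eta).$$

For small $\eta$, it follows that $\Delta\ne0$ and that $\Xi(g,h)$ has positive variance. If $\lambda_3=0$, then $\lambda_1>0$, and so $A^\circ\ne0$ almost surely.

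Consider an expert whose only use before step $t$ was at step $s$, by the set $S$ of tokens. Its increments are

$$\tilde u=-\eta\,\psi_u(\nabla u),\qquad\tilde v=-\eta\,\psi_v(\nabla v),$$

where the gradients are those of step $s$. The functions $\psi_u,\psi_v$ are bounded and Lipschitz and have the sign of their argument. Taylor expansion gives $A/\eta\to-c(x)$ as $\eta\to0$, uniformly in depth, where

$$c(x)=\big\{\phi(U(W_0x))\,\langle\psi_v(\nabla v),w_0\rangle+V(w_0)\,\phi'(U(W_0x))\,\langle\psi_u(\nabla u),W_0x\rangle\big\}$$

and the gradients are evaluated at $\eta=0$. By (1),

$$\frac1{2B}\sum_{x\in S}\Delta_x\,c(x)=\big\{\langle\psi_v(\nabla v),\nabla v\rangle+\langle\psi_u(\nabla u),\nabla u\rangle\big\}>0 .$$

The inequality is strict because $\phi$ is nonconstant and $(U(W_0x))_{x\in S}$ is a nondegenerate Gaussian vector, so $\nabla v$ is not almost surely zero. Thus the continuous function $c$ is not identically zero.

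For $x\notin\operatorname{span}S$, the vector $(U(W_0x'))_{x'\in S\cup\{x\}}$ has a nondegenerate Gaussian density whose covariance is polynomial in $x$. Integrating against this density shows that $c$ is real analytic off $\operatorname{span}S$. That set is connected and dense, since $d\ge B+2$. So the zero set of $c$ is Lebesgue-null.

As a function, $c$ depends on the tokens only through those in $S$. There are finitely many choices of $s$, $S$, $t$ and a position in $\mathcal B_t$. Fubini's theorem completes the proof. ∎

## F Proof of Theorem 4

At step $0$ we have $F=F^\dagger=0$. At every depth, therefore,

$$h=Z,\qquad g=Z\operatorname{sech}^2Z,\qquad\Delta<0,\qquad Q=\mathbb E\tanh^2Z,\qquad R=\mathbb E[Z\tanh''Z]<0 .$$

The used experts have mass $\kappa$ and are chosen by their biases, independently of $\Xi\sim\mathcal N(0,Q\|g\|^2)$. Their non-router gradients are almost surely nonzero, as are those of $W$ and $w$. If $\lambda_3=0$, then $A^\circ\ne0$ almost surely. Hence the limit is regular.

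**(a)** A used expert receives the router

$$r=\eta^r\,\frac{X}{|X|+\lambda_3},\qquad X=\tfrac14|\Delta|A^\circ Z,$$

and the other experts keep $r=0$.

If $\lambda_3>0$, then $\langle r,Z\rangle$ is a fixed strictly increasing function of $A^\circ/\lambda_3$, with modulus less than $\eta^r\mathbb E|Z|$. Its law determines the mean and variance of $A^\circ/\lambda_3$, and hence $\lambda$.

If $\lambda_3=0$, then $\langle r,Z\rangle=\pm\eta^r\mathbb E|Z|$. By (5), the positive sign has probability

$$\Phi(-c\chi),\qquad c=\frac{|R|\sqrt Q}{2\kappa\|g\|}.$$

This again determines $\lambda$.

**(b)** A used expert now has

$$r=\eta^r\operatorname{sgn}(A^\circ)\operatorname{sgn}Z,\qquad\tilde v=\eta\operatorname{sgn}(U(Z))\operatorname{sgn}Z,\qquad\tilde u=0 .$$

Consider an input $h=Z+m\operatorname{sgn}Z$ with $m\ge0$. The logits of used experts are $\pm\eta^r(\mathbb E|Z|+m)$, and any two biases differ by at most $b_*+\eta^b$. By (6), experts with positive logits outrank the idle experts, which outrank those with negative logits.

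The idle experts have mass $1-\kappa\ge\kappa$ and output zero. Thus all experts with positive logits are selected, and none with negative logits is. Since $\{\phi(U(h))V\}=0$, we obtain

$$F=\theta\,\psi(m)\operatorname{sgn}Z,\qquad\theta=\eta\,\Phi(-c\chi),$$

where

$$\psi(m)=\sigma\big(\eta^r(\mathbb E|Z|+m)\big)\,\{\operatorname{sgn}U(Z)\,\tanh U(h)\}.$$

The function $\psi$ is bounded and Lipschitz. It is positive because $\langle Z,h\rangle>0$. By uniqueness, the forward pass is $h(\tau)=Z+m(\tau)\operatorname{sgn}Z$, with

$$m(\tau)=\theta\int_{\tau'<\tau}\psi(m(\tau'))\,d\nu .$$

The final value $m^{\rm out}$ depends on $(\eta,\chi)$ only through $\theta$. It is continuous in $\theta$, vanishes at $0$ and tends to infinity. At depth $1$ or $\infty$ it is strictly increasing. The output

$$f=\mathbb E\big[|Z|\tanh(|Z|+m^{\rm out})\big]$$

increases strictly in $m^{\rm out}$, from $\mathbb E[Z\tanh Z]$ to $\mathbb E|Z|$. The label lies strictly between these values, so $\Lambda(\theta)=(f-y)^2$ has the stated minimizers. ∎

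**Untied embeddings.** Let $W_0=Z$ and $w_0$ be independent standard Gaussians. Use SignGD with $\kappa=1/2$ and $\chi<\infty$, and take $\eta^b>b_*$ subject to (6). Add a preliminary step that trains only the biases and the readout, the latter at rate $\eta^w>0$. For a positive label this gives

$$w=w_0+\eta^w\operatorname{sgn}Z,\qquad R=\eta^w\,\mathbb E[\operatorname{sgn}Z\,\tanh''Z]<0,$$

and the next step selects exactly the idle half of the experts. Choose the label strictly between $\eta^w\,\mathbb E|\tanh Z|$ and $\mathbb E|w|$.

The proof of (b) then applies with $g=w\operatorname{sech}^2Z$ and $h=Z+m\operatorname{sgn}w$, because $\langle\operatorname{sgn}Z,h\rangle\ge\mathbb E|Z|$ and $\langle Z,h\rangle>0$. The optimal learning rates are again proportional to $1/\Phi(-c\chi)$, with the corresponding $c>0$.
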